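\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{Convergence and Divergence of an Iterative Method for\\ Fixed-Endpoint Control of Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Li (arXiv:1601.03329) proposed an iterative method for fixed-endpoint optimal control of bilinear systems, and stated that it converges whenever the linear system solved at each iteration is controllable. We show that this statement and its ensemble version are false. For a planar system that meets all the hypotheses, the iterates have period two for every control weight $R=\gamma I$. We then give short proofs of two corrected statements. The iteration is a contraction on a ball if the linear part is controllable and the bilinear coefficients are small enough. For coefficients of any size, it converges if the weight is large, the target is near the endpoint of the uncontrolled motion, the initial guess is nondegenerate, and two explicit Gramians satisfy $0\prec W\prec2\tilde W$. The constant $2$ is sharp. Both results extend to minimum-energy ensemble problems with finitely many terminal constraints. The limiting control meets the terminal constraint but need not be optimal.
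\end{abstract}

\noindent\textbf{Key words.} Bilinear systems, ensemble control, iterative methods, sweep method, counterexample.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Pulse design in magnetic resonance and the stimulation of neural populations both require one input to move a bilinear system, or a family of such systems, to a prescribed state. The optimality conditions form a nonlinear two-point boundary value problem. A natural way to treat it is to freeze the coefficients along a current guess, solve the resulting linear-quadratic problem, and repeat.

For free endpoints this approach goes back to Hofer and Tibken \cite{HT}, who analyzed it with the contraction principle. Wang and Li developed it for fixed endpoints \cite{WL} and for free-endpoint ensemble problems \cite{WLfree}. The main theorem of the first of these papers, \cite[Theorem 3.2]{WL}, asserts that controllability of every frozen linear system makes the iteration contractive and convergent. Its proof also asks that the control weight $R$ be large. The ensemble result \cite[Theorem 5.1]{WL} is deduced from it, and a criterion of the same form is quoted in \cite{ML}. More recent fixed-endpoint methods use successive quadratic programs \cite{Baker}, or Picard iterations built on trajectory-dependent Gramians, whose convergence is proved under coercivity, invariance and contractivity assumptions \cite{TC,TYC}. Those are different iterations from the one in \cite{WL}.

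The aim of this paper is a simple convergence proof for the iteration of \cite{WL}. \emph{No proof at the stated strength exists, because the theorem is false}, even for $R=\gamma I$ with $\gamma$ arbitrarily large. We give an exact counterexample, which to our knowledge is new. We then prove contraction and convergence under additional hypotheses, in two settings:
\begin{itemize}
\item the linear part is controllable and the bilinear coefficients are small;
\item $R$ is large, the target is nearly reached without control, the initial guess is nondegenerate, and a sharp Gramian inequality holds.
\end{itemize}
One observation, that the linear sweep depends smoothly on its coefficients, replaces the chain of difference estimates in \cite{WL}. The tools are classical: the sweep method \cite{BH}, the implicit function and contraction theorems, and Ostrowski's spectral radius argument \cite{OR,Hefti}. No result of \cite{WL} is used. All references to \cite{WL} are to the arXiv text of January 2016, and we make no claim about other versions.

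Section~\ref{sec:method} recalls the iteration. Section~\ref{sec:conv} contains the counterexample and the two convergence theorems. Section~\ref{sec:opt} concerns optimality of the limit, and Section~\ref{sec:ens} treats ensembles. Section~\ref{sec:ex} shows that the new hypotheses are sharp, and that the initialization recommended in \cite{WL} does not prevent divergence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Iterative method for bilinear systems}\label{sec:method}

Let $Q\succeq0$ and $R\succ0$. The problem is
\begin{equation}\tag{P1}\label{P1}
\begin{aligned}
\min\quad &\frac12\int_0^{t_f}\big(x^TQx+u^TRu\big)\,dt,\\
\text{s.t.}\quad &\dot x=Ax+\Lambda(x)u,\qquad x(0)=x_0,\quad x(t_f)=x_f,
\end{aligned}
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $\Lambda(x)=B+N(x)$ and $N(x)=\sum_jx_jN_j$. The frozen coefficients of \cite[(2.19)--(2.20)]{WL} are the matrices $\tilde A$ and $G$ given by
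\begin{align}
\tilde A(x,\lambda)\xi&=A\xi-\big[N(\xi)R^{-1}\Lambda(x)^T+\Lambda(x)R^{-1}N(\xi)^T\big]\lambda,\qquad \xi\in\R^n,\label{eq:A}\\
G(x)&=BR^{-1}B^T-N(x)R^{-1}N(x)^T.\label{eq:G}
\end{align}
In \cite{WL} the matrix $G$ is written $\tilde BR^{-1}\tilde B^T$. A real $\tilde B$ exists only if $G\succeq0$, but the iteration involves $G$ alone. With $\Gamma(x)=\Lambda(x)R^{-1}\Lambda(x)^T$, expanding the products gives
\begin{equation}\label{eq:id}
\tilde A(x,\lambda)x=Ax-\big(\Gamma(x)-G(x)\big)\lambda.
\end{equation}

\subsection{The sweep}
Let $F(t)$ and $G(t)$ be continuous $n\times n$ matrix functions, with $G(t)$ symmetric. The sweep computes, in this order,
\begin{equation}\label{eq:sweep}
\begin{aligned}
\dot K^+&=-Q-K^+F-F^TK^++K^+GK^+, & K^+(t_f)&=0,\\
\dot S&=-(F-GK^+)^TS, & S(t_f)&=I,\\
P&=-\int_0^{t_f}S^TGS\,dt,\quad \nu=P^{-1}\big(x_f-S(0)^Tx_0\big), & s^+&=S\nu,\\
\dot x^+&=(F-GK^+)x^+-Gs^+, & x^+(0)&=x_0.
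\end{aligned}
\end{equation}
We write $\Sigma(F,G)=(x^+,K^+,s^+)$. The sweep is \emph{defined} if $K^+$ exists on $[0,t_f]$ and $P$ is invertible.

\begin{lemma}\label{lem:sweep}
{\rm(i)} If the sweep is defined, then $x^+$ and $\lambda^+=K^+x^++s^+$ form the unique solution of
\begin{equation}\label{eq:bvp}
\dot x^+=Fx^+-G\lambda^+,\quad \dot\lambda^+=-Qx^+-F^T\lambda^+,\quad x^+(0)=x_0,\quad x^+(t_f)=x_f.
\end{equation}
{\rm(ii)} The sweep is defined if $G=\tilde BR^{-1}\tilde B^T$ with $\tilde B$ continuous and $(F,\tilde B)$ controllable on $[0,t_f]$.
\end{lemma}

\begin{proof}
These facts are standard; see the Appendix.
\end{proof}

\subsection{The iteration and its scaling}
The iterates are triples $w=(x,K,s)$ of continuous functions on $[0,t_f]$, and we always put $\lambda=Kx+s$. The norm $\|w\|$ is the sum of the three supremum norms. The exponentially weighted norms of \cite{WL} may be used instead, with no change below. The operator $T=(T_1,T_2,T_3)$ of \cite{WL} is
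\begin{equation}\label{eq:T}
T=\Sigma\circ C,\qquad C(w)=\big(\tilde A(x,\lambda),\,G(x)\big),
\end{equation}
and the iteration is $w^{(k+1)}=Tw^{(k)}$. The claim of \cite[Theorem 3.2]{WL} is the following.
\begin{quote}
(C) If $(\tilde A^{(k)},\tilde B^{(k)})$ is controllable for every $k$, then $T$ is contractive, and from a feasible initial triple the sequence $w^{(k)}$ converges to the unique fixed point.
\end{quote}

\begin{lemma}\label{lem:scale}
Let $\gamma>0$. The substitution $(x,K,s)\mapsto(x,K/\gamma,s/\gamma)$ turns the iteration with weights $(Q,\gamma R)$ into the iteration with weights $(Q/\gamma,R)$.
\end{lemma}

\begin{proof}
Dividing both weights and $\lambda$ by $\gamma$ leaves $\tilde A$ unchanged and multiplies $G$ by $\gamma$. In \eqref{eq:sweep}, $K^+$, $\nu$ and $s^+$ are then divided by $\gamma$, $P$ is multiplied by $\gamma$, and $S$ and $x^+$ are unchanged.
\end{proof}

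In particular, when $Q=0$, multiplying $R$ by a large scalar has no effect on convergence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the Iterative Method}\label{sec:conv}

\subsection{Controllability does not imply convergence}
Consider the following translate of the Grushin system, with state $x=(y,z)$:
\begin{equation}\label{eq:sys}
\dot y=u_1,\qquad \dot z=(1+y)u_2,\qquad t_f=1,\quad Q=0,\quad R=\gamma I.
\end{equation}
Here $A=0$, $B=I$, $N_1=\diag(0,1)$ and $N_2=0$. Every $C^1$ curve in the half-plane $y>-1$ is a trajectory of this system.

\begin{theorem}\label{thm:cycle}
Let $\gamma>0$ and $\Delta\neq0$. Let $\ell(t)=\varphi t$ with $\varphi=(\sqrt5-1)/2$, or let $\ell(t)\equiv1/3$. Apply the iteration to \eqref{eq:sys} with
\[
x_0=(\ell(0),0),\qquad x_f=(\ell(1),\Delta),\qquad x^{(0)}(t)=(\ell(t),\Delta t),\qquad K^{(0)}=0,\quad s^{(0)}=0.
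\]
Then every frozen linear system is controllable, and every $x^{(k)}$ is a trajectory of \eqref{eq:sys} from $x_0$ to $x_f$. However, $w^{(k+2)}=w^{(k)}$ for all $k\ge1$, and $s^{(1)}\ne s^{(2)}$. For $\ell=\varphi t$, also $x^{(1)}\neq x^{(2)}$. Hence {\rm(C)} is false.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scale} we may take $\gamma=1$. Since $Q=0$, all $K^{(k)}$ vanish and $\lambda=s$. Write $\lambda=-(p,v)^T$. Formulas \eqref{eq:A} and \eqref{eq:G} give
\[
\tilde A=\begin{pmatrix}0&0\\2(1+y)v&0\end{pmatrix},\qquad G=\begin{pmatrix}1&0\\0&1-y^2\end{pmatrix}.
\]
If $|y|<1$ on $[0,1]$, then $\tilde B=G^{1/2}$ is invertible, so the frozen system is controllable. The equations \eqref{eq:bvp} read
\[
\dot y^+=p^+,\qquad \dot p^+=-2(1+y)vv^+,\qquad \dot v^+=0,\qquad \dot z^+=2v(1+y)y^++(1-y^2)v^+.
\]
Thus $v$ is constant in $t$ at every iteration, and the next iterate depends only on $(y,v)$. It is determined by the boundary values of $y^+$ and by
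\begin{equation}\label{eq:red}
\ddot y^+=-2vv^+(1+y),\qquad \Delta=2v\int_0^1(1+y)y^+\,dt+v^+\int_0^1(1-y^2)\,dt.
\end{equation}
Both choices of $\ell$ are affine, satisfy $|\ell|<1$, and satisfy
\[
a:=\int_0^1(1-\ell^2)\,dt=2\int_0^1(1+\ell)\ell\,dt.
\]
For $\ell=\varphi t$ this identity is $\varphi^2+\varphi=1$. For $\ell\equiv1/3$ both sides equal $8/9$.

Suppose that $y=\ell$ and $v\in\{0,\Delta/a\}$. Then $y^+=\ell$ and $v^+=\Delta/a-v$ solve \eqref{eq:red}, because $vv^+=0$ and the second equation becomes $\Delta=a(v+v^+)$. By uniqueness this is the next iterate. Hence $y^{(k)}=\ell$ for all $k$, while $v^{(k)}$ takes the values $0,\ \Delta/a,\ 0,\ \Delta/a,\dots$.

Finally, $\dot z^{(1)}=(1-\ell^2)\Delta/a$ and $\dot z^{(2)}=2(1+\ell)\ell\,\Delta/a$. These differ at $t=0$ when $\ell=\varphi t$.
\end{proof}

Since $T$ exchanges $w^{(1)}$ and $w^{(2)}$, it is not a contraction in any metric on any set containing both. If a feasible triple is required to be an output of the sweep, one may start at $w^{(1)}$.

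\begin{remark}[The gap in the original argument]
In \cite[Appendix 8.3]{WL} the entries of a Lipschitz matrix are said to be small for $R=\gamma I$ and $\gamma\gg1$, because they contain factors of $R^{-1}$. They also contain $\|P^{-1}\|$ and $\|\nu\|$, which are proportional to $\gamma$ when $Q=0$, by Lemma~\ref{lem:scale}. In the diagonal entry $m_{33}$ of that appendix, for example, the two effects cancel exactly.
\end{remark}

\subsection{Convergence for small bilinear coefficients}
Both positive results rest on the next lemma.

\begin{lemma}\label{lem:smooth}
The set of $(F,G,Q,x_f)$, with $G$ and $Q$ symmetric, for which the sweep is defined is open. On this set $\Sigma$ is continuously differentiable.
\end{lemma}

\begin{proof}
Each differential equation in \eqref{eq:sweep} has the form $\dot\eta=f(\eta,c(t))$, $\eta(t_*)=\eta_*$. Here $f$ is a polynomial, and $c$ lists the data and the functions already computed. The map
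\[
(\eta,c)\mapsto\eta-\eta_*-\int_{t_*}^{\,\cdot}f(\eta,c)\,dt
\]
is a continuous polynomial between spaces of continuous functions. Its derivative in $\eta$ is invertible, because a linear Volterra equation has exactly one continuous solution for each continuous right-hand side. By the implicit function theorem, the solution $\eta$ persists under small changes of $c$ and is a $C^1$ function of $c$. The other operations in \eqref{eq:sweep} are products, an integral, an evaluation, and the inversion of an invertible matrix.
\end{proof}

\begin{theorem}\label{thm:small}
Fix $A,B,Q,R,t_f,x_0,x_f$ with $(A,B)$ controllable, and put $w_L=\Sigma(A,BR^{-1}B^T)$. For every $r\ge\|w_L\|+1$ there is $\varepsilon>0$ with the following property. If $|N|:=\max_j|N_j|\le\varepsilon$, then $T$ is defined on the ball $\|w\|\le r$, maps it into itself, and satisfies there
\[
\|Tw-Tw'\|\le\tfrac12\|w-w'\|.
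\]
Consequently $T$ has exactly one fixed point $w^*$ in this ball, and $\|w^{(k)}-w^*\|\le2^{-k}\|w^{(0)}-w^*\|$ for every $w^{(0)}$ in it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}(ii), the sweep is defined at $C_0=(A,BR^{-1}B^T)$. By Lemma~\ref{lem:smooth}, it is defined and Lipschitz, with some constant $L>0$, on a closed ball of some radius $\sigma>0$ about $C_0$.

By \eqref{eq:A} and \eqref{eq:G}, $C(w)-C_0$ is a polynomial in $w$, and each of its terms contains a factor $N_j$. Hence there is $c>0$ such that, for $|N|\le1$ and $\|w\|,\|w'\|\le r$,
\[
\|C(w)-C_0\|\le c|N|,\qquad \|C(w)-C(w')\|\le c|N|\,\|w-w'\|.
\]
Take $\varepsilon=\min\{1,\sigma/c,1/(2Lc)\}$. Then $T=\Sigma\circ C$ is defined on the ball, has Lipschitz constant $1/2$, and satisfies $\|Tw-w_L\|\le1/2$. The contraction theorem gives the rest.
\end{proof}

\begin{remark}
The substitution $(x,K,s)=(\kappa x',K',\kappa s')$ turns the data $(N,\kappa x_0,\kappa x_f)$ into $(\kappa N,x_0,x_f)$. Theorem~\ref{thm:small} therefore also covers arbitrary $N$ when both endpoints are scaled by a small enough factor $\kappa$.
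\end{remark}

\subsection{Convergence for a large control weight}
We now allow bilinear coefficients of any size. Fix $A,B,N,Q,t_f,x_0$ and a weight $R_0\succ0$. Let $\bar x(t)=e^{At}x_0$ be the uncontrolled motion, and put $\Phi(t)=e^{A(t_f-t)}$. With $\Gamma$ and $G$ computed from $R_0$, define
\[
W=\int_0^{t_f}\Phi\,\Gamma(\bar x)\,\Phi^T dt,\qquad
\tilde W(x)=\int_0^{t_f}\Phi\,G(x)\,\Phi^T dt,\qquad \tilde W=\tilde W(\bar x).
\]
Thus $W$ is the Gramian of the linearization of \eqref{P1} along $\bar x$, and $\tilde W$ is the matrix that the iteration uses in its place. The relevant condition is
\begin{equation}\label{eq:gram}
0\prec W\prec2\tilde W.
\end{equation}

\begin{theorem}\label{thm:large}
Let $R=\gamma R_0$ with $\gamma>0$.

{\rm(i)} Assume \eqref{eq:gram}, and let $\hat x$ be any continuous curve with $\tilde W(\hat x)$ invertible, for example $\bar x$. There is $\delta>0$ such that, whenever
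\[
\gamma^{-1}+|x_f-\bar x(t_f)|+\big\|\big(x^{(0)}-\hat x,\,K^{(0)}/\gamma,\,s^{(0)}/\gamma\big)\big\|\le\delta,
\]
every step of the iteration is defined. The iterates with $k\ge1$ lie in a closed ball of an equivalent norm, which $T$ maps contractively into itself. They converge geometrically to the only fixed point in that ball.

{\rm(ii)} Assume that $Q=0$, $x_f=\bar x(t_f)$ and $\tilde W$ is invertible. Then $\bar w=(\bar x,0,0)$ is a fixed point. For any $\gamma$, the map $T$ is a contraction near $\bar w$ in some equivalent norm if and only if \eqref{eq:gram} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scale} we may use the weight $R_0$ and the data $d=(Q/\gamma,x_f)$. Write $T_d$ for the resulting map, and put $\bar d=(0,\bar x(t_f))$. For $d=\bar d$ and $w=(x,0,0)$, the sweep has $F=A$, $K^+=0$, $S=\Phi^T$ and $P=-\tilde W(x)$. If this matrix is invertible, then $\nu=0$, so
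\begin{equation}\label{eq:land}
T_{\bar d}(x,0,0)=\bar w.
\end{equation}
In particular $\bar w$ is fixed by $T_{\bar d}$. By Lemma~\ref{lem:smooth}, $T_d(w)$ is $C^1$ in $(d,w)$ near $(\bar d,\bar w)$ and near $(\bar d,(\hat x,0,0))$.

\emph{The derivative.} Let $D$ be the derivative of $T_{\bar d}$ at $\bar w$. For a variation $h=(\delta x,\delta K,\delta s)$, put $\delta\lambda=\delta K\,\bar x+\delta s$. Since $Q=0$, we have $\delta K^+=0$. Linearize \eqref{eq:bvp} at $\lambda=\lambda^+=0$ and use \eqref{eq:id}. With $\Gamma$ and $G$ evaluated on $\bar x$, this gives
\[
\delta\dot x^+=A\,\delta x^+-(\Gamma-G)\,\delta\lambda-G\,\delta\lambda^+,\qquad
\delta\dot\lambda^+=-A^T\delta\lambda^+,\qquad \delta x^+(0)=\delta x^+(t_f)=0.
\]
Therefore $\delta\lambda^+=\Phi^T\eta^+$, where
\[
\tilde W\eta^+=-\int_0^{t_f}\Phi(\Gamma-G)\,\delta\lambda\,dt.
\]
So $Dh$ is a bounded linear function of $\delta\lambda$ alone. If $\delta\lambda=\Phi^T\eta$, then
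\[
\eta^+=M\eta,\qquad M=I-\tilde W^{-1}W.
\]
Every costate variation has the form $\Phi^T\eta$ after one step, and every $\eta$ occurs for some $h$. Hence $c^{-1}|M^k|\le\|D^k\|\le c|M^{k-2}|$ for some $c>0$ and all $k\ge2$. The spectral radii $\rho(D)$ and $\rho(M)$ are thus equal.

If $W$ is singular, then $1$ is an eigenvalue of $M$. Otherwise $W\succ0$, and $\tilde W^{-1}W$ is similar to the symmetric matrix $W^{1/2}\tilde W^{-1}W^{1/2}$. The spectrum of the latter lies in $(0,2)$ exactly when its inverse exceeds $\frac12I$, that is, when $W\prec2\tilde W$. Hence $\rho(D)<1$ if and only if \eqref{eq:gram} holds. The derivative of a contraction has norm less than one, so this proves necessity in (ii).

\emph{The contraction.} Assume \eqref{eq:gram}, and choose $\rho(D)<\theta<\theta'<1$. As in Ostrowski's argument, the equivalent norm
\[
\|h\|_*=\sum_{k\ge0}\theta^{-k}\|D^kh\|
\]
satisfies $\|Dh\|_*\le\theta\|h\|_*$. Let $\mathcal B$ be the ball $\|w-\bar w\|_*\le r$, with $r>0$ as small as we please. By continuity of the derivative, for small $r$ and for $d$ near $\bar d$, the map $T_d$ is $\theta'$-Lipschitz on $\mathcal B$. For $d$ closer to $\bar d$ we also have $\|T_d\bar w-\bar w\|_*\le(1-\theta')r$. Then $T_d$ maps $\mathcal B$ contractively into itself, which completes (ii). Finally, by \eqref{eq:land} and continuity, $T_dw^{(0)}\in\mathcal B$ for $(d,w^{(0)})$ near $(\bar d,(\hat x,0,0))$. This proves (i).
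\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of the Convergent Solution}\label{sec:opt}

At a fixed point, \eqref{eq:id} and \eqref{eq:bvp} give $\dot x=Ax-\Gamma(x)\lambda$. Hence the control
\[
u^*=-R^{-1}\Lambda(x^*)^T\lambda^*
\]
steers the bilinear system from $x_0$ to $x_f$. In both convergence theorems it is the uniform limit of the controls obtained from $w^{(k)}$ by the same formula.

This control need not be optimal. The costate equation at a fixed point is
\[
\dot\lambda_j=-[Qx+A^T\lambda]_j-2\lambda^TN_ju^*,
\]
whereas the maximum principle has the factor $1$ in place of $2$. To see the effect, take \eqref{eq:sys} with $x_0=0$, $x_f=(0,\Delta)$ and $\Delta\ne0$ small. For $R_0=I$ we have $W=\tilde W=I$, so Theorem~\ref{thm:large} provides a fixed point with $|y|<1$. By \eqref{eq:red} it has $v\neq0$ and $\ddot y=-2v^2(1+y)$, and also $\dot z=(1+y)^2v$. A minimizer of $\int_0^1\big(\dot y^2+\dot z^2(1+y)^{-2}\big)dt$ must satisfy the Euler--Lagrange equation $\ddot y=-\dot z^2(1+y)^{-3}$, which here reads $\ddot y=-v^2(1+y)$. So this fixed point is not a minimizer.

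%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bilinear Ensemble Systems}\label{sec:ens}

Consider minimum-energy control ($Q=0$) of the family
\[
\partial_tX(t,\beta)=A(\beta)X+B(\beta)u+\sum_{i=1}^mu_iB_i(\beta)X,\qquad \beta\in\Omega,
\]
where $\Omega\subset\R^d$ is compact and the coefficients are bounded and measurable. In \cite{WL}, step $k$ takes the least-energy solution of $L^{(k)}u=\xi^{(k)}$. Here $L^{(k)}$ is the input-to-state operator of the frozen linear ensemble, and $\xi^{(k)}$ is the required displacement. Theorem 5.1 of \cite{WL} claims convergence under two conditions at every $k$: that $\xi^{(k)}$ lie in the closure of the range of $L^{(k)}$, and that the singular value series for $u$ be square summable.

\begin{corollary}
These conditions do not imply convergence of the states $X^{(k)}$.
\end{corollary}

\begin{proof}
Let $\Omega=[0,1]$, and let every member be the system \eqref{eq:sys} with the data of Theorem~\ref{thm:cycle} for $\ell=\varphi t$. Suppose that the current iterate is independent of $\beta$ and equals that of the single system. Then $\xi^{(k)}$ is a constant function of $\beta$. By controllability, the range of $L^{(k)}$ is the two-dimensional space of constant functions. So $\xi^{(k)}$ is in the range, the series has two terms, and the least-energy control is that of the single system. By induction $X^{(k)}(t,\beta)=x^{(k)}(t)$ for all $k$, and this sequence does not converge.
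\end{proof}

For a positive result, regard the ensemble as one bilinear system on $\mathcal H=L_2^n(\Omega)$. Define $\tilde A$ and $G$ by \eqref{eq:A} and \eqref{eq:G}, with transposes read as adjoints. Fix a finite-dimensional subspace $V\subset\mathcal H$ with orthogonal projection $\Pi$, and impose only $\Pi X(t_f)=\Pi X_f$. Accordingly, in \eqref{eq:sweep} take $K^+=0$ and
\[
\nu=(\Pi P|_V)^{-1}\,\Pi\big(X_f-S(0)^TX_0\big)\in V.
\]

\begin{corollary}
For this iteration, Theorem~\ref{thm:small} holds with controllability replaced by $\Pi\tilde W(0)|_V\succ0$, and with $|N|$ the operator norm of $X\mapsto N(X)$. Theorem~\ref{thm:large}(i) holds with each Gramian $Z$ replaced by $\Pi Z|_V$. In both cases the limiting control achieves $\Pi X(t_f)=\Pi X_f$.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:scale} and~\ref{lem:smooth} and their proofs apply to bounded operators on $\mathcal H$. The identity $X^+(t_f)=S(0)^TX_0+P\nu$ from the Appendix gives $\Pi X^+(t_f)=\Pi X_f$.

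At $C_0$ we have $P=-\tilde W(0)$, so the sweep is defined there, and the proof of Theorem~\ref{thm:small} is unchanged. In the proof of Theorem~\ref{thm:large}, now $\eta^+\in V$ and $\Pi\,\delta X^+(t_f)=0$. Thus $M=I-(\Pi\tilde W|_V)^{-1}\Pi W|_V$, and the rest is unchanged. The last assertion follows from \eqref{eq:id}, as in Section~\ref{sec:opt}.
\end{proof}

The space $V$ is fixed here, whereas \cite{WL} recomputes a truncation at each step. Our thresholds depend on $V$, and we claim nothing as $\dim V\to\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec:ex}

\begin{example}[Sharpness of the hypotheses]
Take \eqref{eq:sys} with $R_0=I$ and $x_0=(c,0)$, where $|c|<1$. Then
\[
W=\diag\big(1,(1+c)^2\big),\qquad \tilde W=\diag(1,1-c^2),
\]
so \eqref{eq:gram} holds exactly when $c<1/3$. At $c=1/3$ we have $0\prec W\preceq2\tilde W$, and Theorem~\ref{thm:cycle} gives a cycle for arbitrarily small $\Delta$ and arbitrarily large $\gamma$. The strict inequality $W\prec2\tilde W$ therefore cannot be relaxed. The cycle with $\ell=\varphi t$ has $c=0$ and satisfies \eqref{eq:gram}. Taking $\hat x=x^{(0)}$ there shows that the closeness of $x_f$ to $\bar x(t_f)$ cannot be dropped either.
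\end{example}

\begin{example}[Divergence from the recommended initialization]
Remark 1 of \cite{WL} proposes starting from the minimum-energy solution for the linear part. Take \eqref{eq:sys} with
\[
x_0=(c,0),\qquad x_f=(c,\Delta),\qquad c=\tfrac38,\qquad 0<\Delta\le\tfrac1{20}.
\]
By Lemma~\ref{lem:scale} we may take $\gamma=1$. The proposed start has $y^{(0)}\equiv c$ and $v^{(0)}=\Delta$. We show that, for all $k$ and $j$,
\[
0\le y^{(k)}\le\tfrac25,\qquad |v^{(k)}|\le1,\qquad v^{(2j)}\ge\Delta,\qquad v^{(2j+1)}<0.
\]
Thus $G^{(k)}\succeq\frac{21}{25}I$ at every step, and yet the costates do not converge.

\emph{The bounds.} Suppose that $0\le y\le2/5$ and $|v|\le1$. Let $g$ solve $-\ddot g=1+y$ with $g(0)=g(1)=0$. By comparison, $\frac12t(1-t)\le g\le\frac7{10}t(1-t)\le\frac7{40}$. Put
\[
a=\int_0^1(1-y^2)\,dt,\qquad b=\int_0^1(1+y)g\,dt,\qquad \mu=\int_0^1(1+y)\,dt.
\]
Then $\frac{21}{25}\le a\le1$, $b\ge\frac1{12}$ and $\mu\le\frac53a$. Solving \eqref{eq:red} gives
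\begin{equation}\label{eq:rec}
y^+=c+2vv^+g,\qquad v^+=\frac{\Delta-\frac34\mu v}{a+4bv^2}.
\end{equation}
Hence
\[
|v^+|\le\frac{\Delta}{a}+\frac54\cdot\frac{|v|}{1+v^2/3}\le\frac5{84}+\frac{15}{16}<1,
\qquad -1\le vv^+\le\frac{\Delta}{a}\le\frac5{84}.
\]
It follows that $0<\frac38-\frac7{20}\le y^+\le\frac38+\frac1{48}<\frac25$, so the bounds propagate.

\emph{The signs.} Consider the property
\begin{equation}\label{eq:prop}
v\ge\Delta\quad\text{and}\quad\tfrac34\mu v>\Delta.
\end{equation}
It holds at $k=0$, where $\frac34\mu=\frac{33}{32}$. By \eqref{eq:rec} it implies $v^+<0$.

Now suppose that $v<0$. Since $y^+\ge0$, the second equation in \eqref{eq:red} gives $av^+\ge\Delta$, so $v^+\ge\Delta$. By \eqref{eq:rec}, $y^+\ge c-\frac7{20}v^+$. The function $\tau\mapsto\tau(\frac{11}8-\frac7{20}\tau)$ increases on $[0,1]$, so
\[
\tfrac34\mu^+v^+\ge\tfrac34v^+\big(\tfrac{11}8-\tfrac7{20}v^+\big)\ge\Delta\big(\tfrac{33}{32}-\tfrac{21}{80}\Delta\big)>\Delta.
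\]
Thus \eqref{eq:prop} holds again at the next iterate, and the claim follows by induction.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
Controllability of the frozen systems ensures that each step of the fixed-endpoint iteration can be carried out. It does not ensure convergence, however large the weight $\gamma I$. Smoothness of the sweep gives short convergence proofs for small bilinear coefficients with a controllable linear part, and for a large weight near the uncontrolled motion under the sharp condition $0\prec W\prec2\tilde W$. We do not characterize convergence outside these two settings.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Appendix: Proof of Lemma~\ref{lem:sweep}}

(i) By uniqueness for the Riccati equation, $K^+$ is symmetric. For a pair $(x,\lambda)$, put $s=\lambda-K^+x$. The two differential equations in \eqref{eq:bvp} are then equivalent to
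\[
\dot x=(F-GK^+)x-Gs,\qquad \dot s=-(F-GK^+)^Ts.
\]
The second says that $s=S\nu'$ for a constant $\nu'$. The first then gives $\frac{d}{dt}(S^Tx)=-S^TGS\nu'$, and hence
\[
x(t_f)=S(0)^Tx(0)+P\nu'.
\]
So, given $x(0)=x_0$, the condition $x(t_f)=x_f$ holds exactly when $\nu'=\nu$.

(ii) For continuous $F$ and $\tilde B$, with $Q\succeq0$ and $R\succ0$, the Riccati equation with zero terminal value has a solution on the whole interval \cite{Brockett}. The matrix $S(t)^T$ is the transition matrix of $F-GK^+$ from $t$ to $t_f$. So $-P$ is the reachability Gramian of the pair $(F-GK^+,\tilde BR^{-1/2})$. This pair arises from $(F,\tilde B)$ by state feedback and an invertible change of input. It is therefore controllable, and $-P\succ0$. \qed

\end{document}
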